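# The Sharp Efficiency of Case-Control Weighting with Known Incidence Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

When the incidence probability is known, case-control weighting turns an estimator built for random sampling into an estimator for a matched or unmatched case-control study. Van der Laan (2008) showed that it preserves efficiency if the distributions of cases and of controls are modelled separately. That hypothesis generally fails for logistic regression models and for known treatment mechanisms. We remove it. Throughout, controls are sampled independently, the distribution of the matching variable is unrestricted, and the known incidence is part of the model.

For an arbitrary model we give a necessary and sufficient condition for efficiency. In the unmatched design we also find the exact worst-case efficiency, which can vanish in proportion to the incidence. Our main theorem rules out this collapse for every model that restricts the covariate distribution and the outcome regression separately and leaves the logistic intercept free. Under matching, the intercept and the covariate distribution must be free to vary between strata, and one known mean-zero statistic is regressed out. Suppose that there are $J$ controls per case, that cases are oversampled, and that no individual risk exceeds $R$ times the incidence in its stratum. Then the weighted canonical gradient of every parameter has efficiency at least $J/(J+R)$, however rare the outcome. This bound is sharp, and we determine the best constant for each distribution of risks in $(0,1)$. Under the same conditions an explicit iteration converges to the case-control canonical gradient at a geometric rate depending only on $R/J$.

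## 1 Introduction

The appeal of case-control weighting is that a method developed for a cohort can be reused without change. Theorems 7 and 8 of van der Laan (2008) add that no efficiency is lost, provided that the covariate distributions of cases and controls vary independently in the model. In applications, however, the model is usually built in the opposite order, from a covariate distribution and a regression of the outcome on the covariates. This article determines how efficient weighting is in such models.

### 1.1 Formulation of the efficiency problem.

**Population and designs.** Let $(X,Y)\sim P^*$ with $Y$ binary. Typically $X=(W,A)$ consists of covariates and a treatment. The matching variable $M$ is a function of $X$ and need not be discrete. Put
$$q_0=P^*(Y=1),\qquad q(M)=P^*(Y=1\mid M),\qquad Q=P^*(Y=1\mid X).$$
We assume $\delta\le q(M)\le1-\delta$ for some $\delta>0$. None of our bounds involves $\delta$.

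One observation is $O=(X_1,X_0^1,\dots,X_0^J)\sim P$. The case $X_1$ is drawn from the law of $X$ given $Y=1$ and has matching value $M_1$. Given the case, the $J$ controls are independent draws from the law of $X$ given $Y=0$ and $M=M_1$. This is design II. The unmatched design I is the special case of constant $M$.

We write $E^*$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the expectation, inner product and norm under $P^*$, and $E$ for the expectation under $P$.

**Weights.** The ratio of the control weight to the case weight, and the normalized weight, are
$$\kappa=\kappa(M)=\frac{1-q(M)}{Jq(M)},\qquad w=Y+\kappa(1-Y).$$
We say that *cases are oversampled* if $\kappa\ge1$ almost surely, that is, $q(M)\le1/(J+1)$. The weighted version of a function $f(X,Y)$ is
$$\mathcal Wf(O)=q_0\Big\{f(X_1,1)+\kappa(M_1)\sum_{j=1}^Jf(X_0^j,0)\Big\}.$$
It satisfies $E\,\mathcal Wf=E^*f$, so the weights and $P$ identify $P^*$. We use the notation $\langle f,g\rangle_w=E^*wfg$, $\|f\|_w^2=E^*wf^2$ and $\|f\|_{1/w}^2=E^*f^2/w$.

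**Model.** All members of the population model $\mathcal M^*$ share the known $q_0$ and $q(\cdot)$. Its tangent space $T^*$ at $P^*$ is the closed linear span of the scores of a specified class of submodels that are differentiable in quadratic mean. Differentiating the constraints $E^*c(M)\{Y-q(M)\}=0$, for bounded $c$, and $E^*q(M)=q_0$ shows that $T^*\subset B\oplus H$, where
$$B=\{e(M):E^*e=E^*q(M)e=0\},\qquad H=\{f:E^*(f\mid M,Y)=0\}$$
are subspaces of $L^2(P^*)$. We assume throughout that the law of $M$ is otherwise unrestricted, in the sense that
$$T^*=B\oplus T\quad\text{for a closed subspace }T\subset H.$$
In design I we have $B=\{0\}$, so this is no assumption. Let $\Pi$ be the orthogonal projection onto $T$, and let $N=H\ominus T$.

**The two variances.** Let $\Psi^*$ be a real pathwise differentiable parameter on $\mathcal M^*$. Write its canonical gradient as $D^*=e+D$, with $e\in B$ and $D\in T$. Let $V$ be the variance of its canonical gradient under case-control sampling. This is the efficiency bound for regular asymptotically linear estimators.

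The statistic $Z=q_0/q(M_1)-1$ has known mean zero. Define
$$D^w=\mathcal WD^*-cZ,\qquad V^w=E(D^w)^2,$$
where $c$ is the least squares coefficient of $\mathcal WD^*$ on $Z$. In design I, $Z=0$ and $D^w$ is simply the weighted canonical gradient. In design II, the correction subtracts a multiple of the sample mean of $Z$ from the weighted estimator.

Our subject is the ratio $V^w/V$. Applied to linear combinations, every bound on this ratio gives the same bound for covariance matrices of vector parameters.

### 1.2 Overview of results.

Section 2 treats arbitrary models. Weighting is efficient for all parameters exactly when $wT\subset T$. In design I its efficiency can be as low as $4\kappa/(1+\kappa)^2$, which is about $4Jq_0$ for a rare outcome.

Section 3 contains the main result, for the factorized models with free intercepts of Definition 1. It gives the best constant $K$ in the inequality $V^w\le KV$, as a function of the law of $(M,Q)$. If cases are oversampled, then
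$$K\le1+\frac RJ,\qquad R=\operatorname{ess\,sup}\frac{Q}{q(M)}.$$
For example, take design I with $q_0=10^{-4}$ and $J=R=4$. The guaranteed efficiency rises from $0.0016$ to $0.5$. For finitely many strata, a calibration step removes the condition on intercepts.

Section 4 recovers the remaining efficiency by an iteration whose rate, under oversampling, does not deteriorate as $q_0\to0$. Section 5 treats logistic regression and randomized trials. Section 6 gives two extensions, and the Appendix verifies the tangent space condition for product models.

### Related literature.

Weighted likelihood for outcome-based samples goes back to Manski and Lerman (1977). Efficient alternatives for parametric regressions are studied by Prentice and Pyke (1979), Cosslett (1981), Imbens (1992) and Breslow et al. (2000). Scott and Wild (2002) and Lumley (2017) compare weighted and efficient estimators under misspecification. Chen et al. (2026) show that stabilized weights restore efficiency in case-control logistic regression. Particular restrictions on the covariate law are exploited by Chatterjee and Carroll (2005), Dai et al. (2009) and Ma (2010). Kennedy et al. (2015) study efficiency in matched cohort designs.

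For general models, the canonical gradient is characterized by an inverse information operator or a projection; see Bickel et al. (1993), Robins et al. (1994) and Graham et al. (2024). Qiu et al. (2026) point out, for two-phase designs, that the weighted and augmented full-data canonical gradient need not be canonical in a restricted model.

Theorem 1 below adapts classical tools to the present designs. Part (a) is the information operator formula, and part (b) is Kruskal's (1968) criterion for the efficiency of least squares. Part (c) rests on the geometry of two subspaces (Halmos, 1969), and its worst case is the Kantorovich bound familiar from Watson (1955).

The Kantorovich bound is the only guarantee we know that holds across models, and it degenerates for rare outcomes. To our knowledge, the incidence-free bounds of Theorems 2–4 and the exact constant $K$ are new. The expression $J/(J+R)$ resembles Ury's (1975) rule $J/(J+1)$. That rule compares $J$ controls with infinitely many, whereas we compare estimators based on the same data.

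## 2 Case-control weighting in an arbitrary model.

For $s=e+f\in B\oplus H$ define
$$Ls(O)=e(M_1)+f(X_1,1)+\sum_{j=1}^Jf(X_0^j,0).$$

**Lemma 1.** *For $e\in B$, $f\in H$ and $s,s'\in B\oplus H$,*
$$\mathcal We=(1+Z)e(M_1),\qquad \mathcal Wf=q_0L(wf),\qquad E(\mathcal Wf\mid M_1)=0,\tag{1}$$
$$E(\mathcal Ws\cdot Ls')=\langle s,s'\rangle,\qquad E(\mathcal Wf)^2=q_0\|f\|_w^2.\tag{2}$$
*The case-control tangent space is $L(B)\oplus L(T)$. Here $L(B)$ consists of the mean-zero square integrable functions of $M_1$ that are orthogonal to $Z$.*

**Proof.** The identities (1) follow from the definitions and from $1+J\kappa=1/q(M)$.

Given $M_1$, the case and the controls are independent, and a function in $H$ has mean zero at each of them. Hence $E(\mathcal Wf\cdot Lf')=E\,\mathcal W(ff')=\langle f,f'\rangle$ for $f,f'\in H$, and the cross terms between $B$ and $H$ vanish. The law of $M_1$ has density $q(M)/q_0=1/(1+Z)$ relative to that of $M$. This gives $E(\mathcal We\cdot Le')=\langle e,e'\rangle$ and the description of $L(B)$. The second identity in (2) follows from the first and (1).

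The likelihood of $O$ is the density of $M_1$ times the $J+1$ conditional densities given $M$ and $Y$. Since $q_0$ and $q(\cdot)$ are fixed, a population score $s$ induces the score $Ls$. The map $L$ is bounded above and below, so $L(T^*)$ is closed. □

Write $D_B=\mathcal We-cZ$, so that $D^w=D_B+\mathcal WD$. By (1), $D_B$ is the residual of $\mathcal We$ on $Z$. Thus $D_B\in L(B)$.

**Theorem 1 (Arbitrary models).**

*(a) The case-control canonical gradient is $D_B+\mathcal W\varphi$, where*
$$\varphi=w^{-1}(\Pi w^{-1}\Pi)^{-1}D$$
*and the inverse is taken on $T$. The function $\varphi$ is the unique minimizer of $\|\cdot\|_w$ on $D+N$, and*
$$V=ED_B^2+q_0\|\varphi\|_w^2,\qquad V^w=ED_B^2+q_0\|D\|_w^2.\tag{3}$$

*(b) $D^w$ is the canonical gradient if and only if $wD\in T$. This holds for every parameter if and only if $wT\subset T$.*

*(c) Consider design I with $T\ne\{0\}$. Put $\eta=\sup\{\|(I-\Pi)(Yf)\|:f\in T,\ \|f\|=1\}$. Then $\eta\le1/2$ and*
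$$\sup_{\Psi^*:\,V>0}\frac{V^w}{V}=1+\eta^2\frac{(\kappa-1)^2}{\kappa}.$$

**Proof.** (a) By Lemma 1, $Z$ is orthogonal to the tangent space. By (2), $D_B+\mathcal Wf$ is therefore a gradient for every $f\in D+N$.

The inverse exists because $w$ is bounded away from zero and infinity. We have $\varphi\in H$, $\Pi\varphi=D$ and $w\varphi\in T$. So $\varphi\in D+N$ and $\mathcal W\varphi=q_0L(w\varphi)\in L(T)$, which makes this gradient canonical. The relation $w\varphi\in T$ also says that $\varphi$ is $w$-orthogonal to $N$. This proves the minimizing property, and (3) follows from Lemma 1.

(b) We have $\varphi=D$ exactly when $wD\in T$. For bounded $f\in H$, the parameter $E^*f$ has $e=0$ and $D=\Pi f$. These functions $D$ are dense in $T$, which gives the second statement.

(c) The operator $\Gamma f=\Pi(Yf)$ on $T$ is self-adjoint with spectrum in $[0,1]$. Moreover,
$$\|D\|_w^2=\langle D,\{\Gamma+\kappa(I-\Gamma)\}D\rangle,\qquad \|\varphi\|_w^2=\langle D,\{\Gamma+\kappa^{-1}(I-\Gamma)\}^{-1}D\rangle.$$
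By the spectral theorem and the density just noted, the supremum of the ratio is the maximum over the spectrum of
$$\{t+\kappa(1-t)\}\{t+(1-t)/\kappa\}=1+t(1-t)(\kappa-1)^2/\kappa.$$
Finally, $\|(I-\Pi)(Yf)\|^2=\langle f,(\Gamma-\Gamma^2)f\rangle$. So $\eta^2$ is the maximum of $t(1-t)$ over the spectrum. □

**Remark on the earlier theorems.** Under the hypotheses of Theorems 7 and 8 of van der Laan (2008), $T$ is the sum of its restrictions to the sets $\{M=m,Y=y\}$. Hence $wT\subset T$. In design II our condition is strictly weaker. All cases have the same weight, so restrictions that link only the case distributions of different strata cost nothing.

That article leaves open whether knowledge of the matched weights reduces the tangent space. By Lemma 1, among functions of $M_1$ it removes exactly the direction $Z$. This is why the correction $cZ$ is needed when the weights are part of the model.

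**Remark on the worst case.** Take a bounded nonzero $f\in H$ with $E^*Yf^2=E^*(1-Y)f^2$. The model $\{(1+\epsilon f)dP^*\}$ has $\eta=1/2$, so its efficiency in design I is $4\kappa/(1+\kappa)^2$. This can happen even if $Q$ is constant. A bound in terms of $R$ therefore needs some structure in the model.

## 3 Weighting loses at most a fixed factor in factorized models.

### 3.1 Factorized models.

Let
$$L_X=\{a(X):E^*(a\mid M)=0\},\qquad L_Y=\{b:E^*(b\mid X)=0\}.$$
These subspaces of $L^2(P^*)$ contain the scores for the law of $X$ given $M$ and for the regression $Q$, respectively. Every $b\in L_Y$ has the form $h(X)(Y-Q)$.

**Definition 1.** *The model is* factorized *at $P^*$ if $T=(T_X\oplus T_Y)\cap H$ for closed subspaces $T_X\subset L_X$ and $T_Y\subset L_Y$ such that*
$$c(M)T_X\subset T_X\quad\text{for all bounded }c.\tag{4}$$
*It has* free intercepts *if, in addition,*
$$c(M)(Y-Q)\in T_Y\quad\text{for all bounded }c.\tag{5}$$

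This is the tangent space obtained by modelling the two factors separately and then imposing the known incidence; see the Appendix. Either factor may be parametric or semiparametric.

Condition (4) is automatic in design I. In design II it holds if the covariate model is specified separately in each of finitely many strata. It also holds, for any $M$ that is a function of $W$, if the law of $X$ is unrestricted or restricted only by a known treatment mechanism. Apart from the intercepts, the regression may share parameters across strata in any way.

### 3.2 The sharp bound.

Define
$$\alpha=1-Q+Q/\kappa,\qquad \beta=1-Q+\kappa Q,\qquad K=\sup_\nu\Big(\int\alpha\,d\nu\Big)\Big(\int\beta\,d\nu\Big),$$
where $\nu$ ranges over probability measures that are absolutely continuous with respect to the law of $X$. The constant $K$ depends only on $J$ and the law of $(M,Q)$.

**Theorem 2 (Sharp efficiency of case-control weighting).** *Consider design I or II.*

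*(a) In every factorized model with free intercepts, every pathwise differentiable parameter satisfies $V\le V^w\le KV$.*

*(b) Fix $J$ and any law of $(M,Q)$ with $0<Q<1$ almost surely. The supremum of $V^w/V$, over populations with this law and over the models and parameters in (a), equals $K$.*

*(c) If cases are oversampled, then $K\le1+R/J$. Under the conditions of (a), it follows that*
$$V\ge\frac{J}{J+R}\,V^w.$$

*(d) In design I,*
$$K=1+\frac{(\kappa-1)^2}{\kappa}\max\{t(1-t):\operatorname{ess\,inf}Q\le t\le\operatorname{ess\,sup}Q\}.$$
*For fixed $J$ and $R$ this tends to $1+R/J$ as $q_0\to0$. Thus the constant in (c) is the best that depends only on $J$ and $R$.*

The proof rescales the two factors of the likelihood by different amounts. The scales are chosen so that the interaction between the factors cancels exactly.

### 3.3 Three lemmas.

Call a pair of positive constants $(\theta,\Lambda)$ *admissible* if
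$$\alpha/\theta+\theta\beta\le2\sqrt\Lambda\quad\text{almost surely}.\tag{6}$$
Integrating (6) and using the arithmetic-geometric mean inequality gives $\Lambda\ge K$. Also $K\ge1$, by the Cauchy–Schwarz inequality and $\alpha\beta\ge1$.

**Lemma 2.** *There is a $\theta$ for which $(\theta,K)$ is admissible. If cases are oversampled, the pair $\Lambda=1+R/J$, $\theta=\Lambda^{-1/2}$ is admissible.*

**Proof.** The closure of the set of points $(\int\alpha\,d\nu,\int\beta\,d\nu)$ is a compact convex subset of $(0,\infty)^2$. It contains $(\alpha,\beta)$ almost surely. Let $(\alpha_0,\beta_0)$ maximize the product of the coordinates on this set, so that $\alpha_0\beta_0=K$. Differentiating along segments from this point gives
$$\beta_0(\alpha-\alpha_0)+\alpha_0(\beta-\beta_0)\le0.$$
After division by $\sqrt K$, this is (6) with $\theta=(\alpha_0/\beta_0)^{1/2}$ and $\Lambda=K$.

If $\kappa\ge1$, then $\alpha\le1$ and $\beta\le1+\kappa Q\le1+R/J$. This proves the second statement. □

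For a function $f$, write $\bar f=f-E^*(f\mid M,Y)$.

**Lemma 3.** *In a factorized model with free intercepts, $N$ is the orthogonal sum of*
$$N_1=\text{the closure of }\{\bar a:a\in L_X\ominus T_X\}\qquad\text{and}\qquad N_2=L_Y\ominus T_Y.$$
*Multiplication by a bounded function of $M$ maps $N_1$ into itself.*

**Proof.** Clearly $N_1\subset H$. A function $b\in N_2$ is orthogonal to all functions of $X$ and, by (5), to $c(M)(Y-Q)$. It is therefore orthogonal to $c(M)$ and $c(M)Y$, so $b\in H$. It follows that $\langle\bar a,b\rangle=\langle a,b\rangle=0$.

Let $f\in H$. Then $f\in L_X\oplus L_Y$ and $\langle f,\bar a\rangle=\langle f,a\rangle$. So $f$ is orthogonal to $N_1\oplus N_2$ exactly when $f\in T_X\oplus T_Y$, that is, when $f\in T$.

Multiplication by $c(M)$ is self-adjoint on $L_X$, so by (4) it preserves $L_X\ominus T_X$. It also commutes with the map $a\mapsto\bar a$. □

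Given $\theta>0$, we can now define a bounded, positive and invertible operator $C$ on $N$ by
$$C(n_1+n_2)=\theta\kappa\,n_1+\theta^{-1}n_2,\qquad n_i\in N_i.$$

**Lemma 4.** *In a factorized model with free intercepts, let $(\theta,\Lambda)$ be admissible. Then for every $n\in N$,*
$$\|n\|_w^2+\|Cn\|_{1/w}^2\le2\sqrt\Lambda\,\langle n,Cn\rangle.\tag{7}$$

**Proof.** By Lemma 3, $\langle n,Cn\rangle=E^*\theta\kappa n_1^2+\theta^{-1}E^*n_2^2$. The left side of (7) equals
$$E^*\Big(w+\frac{\theta^2\kappa^2}{w}\Big)n_1^2+E^*\Big(w+\frac1{\theta^2w}\Big)n_2^2+2E^*\Big(w+\frac\kappa w\Big)n_1n_2.\tag{8}$$

*Third term.* For both values of $Y$ we have $w+\kappa/w=1+\kappa$. Since $(1+\kappa)n_1\in N_1$, this term is zero.

*Second term.* Direct calculation gives
$$E^*\{w(Y-Q)^2\mid X\}=Q(1-Q)\beta,\qquad E^*\{w^{-1}(Y-Q)^2\mid X\}=Q(1-Q)\alpha.\tag{9}$$
Since $n_2=h(X)(Y-Q)$, the term equals $E^*(\beta+\alpha/\theta^2)n_2^2$. By (6) it is at most $2\sqrt\Lambda\,\theta^{-1}E^*n_2^2$.

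*First term.* Put
$$\zeta(M,Y)=2\sqrt\Lambda\,\theta\kappa-w-\theta^2\kappa^2/w.$$
By continuity, it suffices to show that $E^*\zeta\bar a^2\ge0$ for every square integrable $a(X)$. We have $E^*(w\mid X)=\kappa\alpha$ and $E^*(1/w\mid X)=\beta/\kappa$. Therefore
$$E^*(\zeta\mid X)=\theta\kappa\{2\sqrt\Lambda-\alpha/\theta-\theta\beta\}\ge0.\tag{10}$$

Condition on $M=m$. By (10), at most one of $\zeta(m,0)$ and $\zeta(m,1)$ is negative. If neither is, there is nothing to prove. Suppose that $\zeta(m,y)<0$, and let $\mu=E^*(a\mid M=m,Y=1-y)$. On $\{Y=1-y\}$ we have $\bar a=a-\mu$. On $\{Y=y\}$ the mean square of $\bar a$ is at most that of $a-\mu$, and its coefficient is negative. Hence
$$E^*(\zeta\bar a^2\mid M=m)\ge E^*\{\zeta(a-\mu)^2\mid M=m\}=E^*\{E^*(\zeta\mid X)(a-\mu)^2\mid M=m\}\ge0.$$
Adding the three terms proves (7). □

### 3.4 Proof of Theorem 2.

(a) Let $(\theta,\Lambda)$ be admissible, and take $f\in T$ and a nonzero $n\in N$. Since $Cn$ is orthogonal to $f$, Lemma 4 gives
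$$\|n\|_w\|Cn\|_{1/w}\le\sqrt\Lambda\,\langle n+f,Cn\rangle\le\sqrt\Lambda\,\|n+f\|_w\|Cn\|_{1/w}.$$
Thus $\|n\|_w^2\le\Lambda\|n+f\|_w^2$. Replacing $f$ by $tf$ and minimizing over real $t$ gives
$$\langle n,f\rangle_w^2\le(1-1/\Lambda)\|n\|_w^2\|f\|_w^2.$$
This inequality is symmetric in $n$ and $f$, so it also implies $\|f\|_w^2\le\Lambda\|f+n\|_w^2$.

Take $f=D$ and $n=\varphi-D$. By (3) and $\Lambda\ge1$, we obtain $V^w\le\Lambda V$. Lemma 2 allows the choice $\Lambda=K$. The inequality $V\le V^w$ holds because $D^w$ is a gradient.

(b) Let $W=(M,Q)$ have the given law, and let $P^*(Y=1\mid W)=Q$. Let $A\in\{0,1\}$ be a fair coin independent of $(W,Y)$. Fix a bounded function $h(W)$ that is not almost surely zero. Consider the randomized trial model in which $A$ is a fair coin independent of $W$ and
$$\operatorname{logit}P^*(Y=1\mid A,W)=r(W)+\psi(2A-1)h(W).$$
The function $r$ and the law of $W$ are restricted only by the known incidence. The parameter is $\psi$, whose true value is zero.

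Given $\psi$ and the law of $(W,Y)$, the function $r$ is the unique solution of
$$\tfrac12\operatorname{expit}(r+\psi h)+\tfrac12\operatorname{expit}(r-\psi h)=P^*(Y=1\mid W).$$
So $\psi$ and the law of $(W,Y)$ are variation independent coordinates, and the known incidence constrains only the latter. The solution $r$ is smooth and even in $\psi$, with Lipschitz constant at most $\|h\|_\infty$. The score for $\psi$ at zero is therefore
$$s=(2A-1)h(W)(Y-Q).$$
Hence $T=T_0\oplus\operatorname{span}\{s\}$, where $T_0$ consists of the functions of $(W,Y)$ in $H$. The model is factorized with free intercepts: take $T_X$ to be the functions of $W$ in $L_X$, and let $T_Y$ be spanned by $s$ and the functions of $(W,Y)$ in $L_Y$.

Here $e=0$ and $D=s/\|s\|^2$. The function $s/w$ is odd in $2A-1$ and so is orthogonal to $T_0$. Thus $\varphi=(s/w)/\|s\|_{1/w}^2$. By (3) and (9),
$$\frac{V^w}{V}=\frac{\|s\|_w^2\,\|s\|_{1/w}^2}{\|s\|^4}=\Big(\int\beta\,d\nu\Big)\Big(\int\alpha\,d\nu\Big),\qquad d\nu\propto h^2Q(1-Q)\,dP^*.$$
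Since $0<Q<1$, these measures are dense in total variation among probability measures absolutely continuous with respect to the law of $W$. The supremum over $h$ is therefore $K$.

(c) This follows from Lemma 2, since $K\le\Lambda$ for every admissible pair.

(d) For constant $\kappa$, put $t=\int Q\,d\nu$. The product defining $K$ is then $1+t(1-t)(\kappa-1)^2/\kappa$. If $Rq_0\le1/2$, the maximum is at $t=Rq_0$. The limit follows from $q_0\kappa\to1/J$. □

### 3.5 Calibration removes the condition on intercepts.

Suppose that $M$ takes finitely many values, and put $U=T_X\oplus T_Y$. Let $k_m$ be the projection of $I(M=m)\{Y-q(m)\}$ onto $U$. Up to a constant, $k_m$ is the canonical gradient of $P^*(Y=1\mid M=m)$ in the product model before the incidence is fixed.

The next result corresponds to estimating the known incidences by the weighted procedure and using the errors as control variates, as in survey calibration (Deville and Särndal, 1992).

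**Theorem 3 (No condition on intercepts).** *Let the model be factorized and let $M$ take finitely many values. Every function $D^w+\sum_mc_m\mathcal Wk_m$ is a case-control gradient. The smallest variance of these functions, over the constants $c_m$, is at most $KV$.*

**Proof.** Since $T=U\cap H$, the functions $k_m$ span $U\ominus T$. For $f\in U$, the function $E^*(f\mid M,Y)$ has the form $c(M)\{Y-q(M)\}$, which $\mathcal W$ maps to zero. Thus $\mathcal Wf=\mathcal W\bar f$. Also $\|\bar f\|_w\le\|f\|_w$, because $w$ is a function of $(M,Y)$. As $\bar k_m\in N$, the first claim follows from the proof of Theorem 1(a).

Let $f$ be the projection of $\varphi$ onto $U$. Then $f=D+\sum_mc_mk_m$ for some constants $c_m$. Write $f=a+b$ with $a\in T_X$ and $b\in T_Y$. For an admissible pair $(\theta,K)$, put $f'=\theta\kappa a+\theta^{-1}b$. This function lies in $U$ by (4).

Expand as in (8), with $a$ and $b$ in place of $n_1$ and $n_2$. The cross term vanishes because $E^*(b\mid X)=0$, and (6), (9) and (10) bound the other two terms. We obtain
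$$\|f\|_w\|f'\|_{1/w}\le\sqrt K\langle f,f'\rangle=\sqrt K\langle\varphi,f'\rangle\le\sqrt K\|\varphi\|_w\|f'\|_{1/w}.$$
Hence $\|\bar f\|_w^2\le K\|\varphi\|_w^2$, and (2) and (3) complete the proof. □

## 4 Recovering full efficiency at a rate free of the incidence.

The operator inverted in Theorem 1(a) can have condition number of order $1/q_0$. Lemma 4 supplies a preconditioner that removes this dependence. The scheme below is Richardson's iteration with block preconditioning (see Axelsson, 1994); our contribution is the choice of blocks and the resulting rate.

Let $\Pi_Y$ be the projection onto $T_Y$. For $f\in H$, the projections onto $N_2$ and $N_1$ are
$$\Pi_2f=f-E^*(f\mid X)-\Pi_Yf,\qquad \Pi_1f=f-\Pi f-\Pi_2f.$$
Both involve only projections under the population law.

**Theorem 4 (Iteration to the canonical gradient).** *Let the model be factorized with free intercepts, and let $(\theta,\Lambda)$ be admissible. Put $\varphi_0=D$ and*
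$$\varphi_{k+1}=\varphi_k-\frac1{\sqrt\Lambda}\Big\{\frac{\Pi_1(w\varphi_k)}{\theta\kappa}+\theta\,\Pi_2(w\varphi_k)\Big\}.$$
*Each $D_B+\mathcal W\varphi_k$ is a case-control gradient. These gradients converge in $L^2(P)$ to the canonical gradient, and their variances $V_k$ satisfy*
$$V_k\le\{1+(\Lambda-1)(1-1/\Lambda)^k\}V.$$
*In particular, if cases are oversampled, the update*
$$\varphi_{k+1}=\varphi_k-\frac1\kappa\Pi_1(w\varphi_k)-\frac{J}{J+R}\Pi_2(w\varphi_k)$$
*gives*
$$V_k\le\Big\{1+\frac RJ\Big(\frac{R}{J+R}\Big)^k\Big\}V.$$

**Proof.** Each increment belongs to $N$ by Lemma 3. So $\varphi_k\in D+N$, and it yields a gradient.

Define $Gn=C^{-1}(I-\Pi)(wn)$ on $N$, and put $n^{(k)}=\varphi_k-\varphi$. Since $w\varphi\in T$,
$$n^{(k+1)}=(I-G/\sqrt\Lambda)\,n^{(k)}.$$
For $n,n'\in N$ we have $\langle Gn,Cn'\rangle=\langle n,n'\rangle_w$. Thus $G$ is self-adjoint for the inner product $\langle\cdot,C\cdot\rangle$, with Rayleigh quotient $x=\|n\|_w^2/\langle n,Cn\rangle$.

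The Cauchy–Schwarz inequality gives $\|Cn\|_{1/w}^2\ge\langle n,Cn\rangle^2/\|n\|_w^2$. Inequality (7) therefore implies $x+1/x\le2\sqrt\Lambda$, or equivalently
$$(1-x/\sqrt\Lambda)^2\le1-1/\Lambda.$$
The same bound holds on the spectrum of $G$. Since $\|n\|_w^2=\langle Gn,Cn\rangle$, the spectral theorem yields
$$\|n^{(k+1)}\|_w^2\le(1-1/\Lambda)\|n^{(k)}\|_w^2.$$
Finally, $V_k-V=q_0\|n^{(k)}\|_w^2$ because $\varphi$ is $w$-orthogonal to $N$, and $V_0-V\le(\Lambda-1)V$ by Theorem 2. The special case uses the second pair in Lemma 2. □

For example, if cases are oversampled and $R\le J$, five steps give efficiency at least $32/33$, whatever the incidence.

## 5 Logistic regression models and randomized trials.

### 5.1 Restricting just one factor destroys exact efficiency.

**Corollary 1.** *Consider design I with $\kappa\ne1$ and $0<Q<1$. Let the model be factorized with a free intercept, and suppose that $T_X=L_X$ or $T_Y=L_Y$. Then weighting is efficient for every parameter only if $T=H$.*

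**Proof.** By Theorem 1(b), efficiency gives $wT\subset T$. Since $w=\kappa+(1-\kappa)Y$, self-adjointness gives $YN\subset N$. Let $n\in N$.

If $T_X=L_X$, then $N\subset L_Y$. So $n=h(Y-Q)$ and $0=E^*(Yn\mid X)=hQ(1-Q)$. Hence $n=0$.

If $T_Y=L_Y$, then $N=N_1$ lies in the closed space of functions $a(X)+cY$. Write $Yn$ in this form. Setting $Y=0$ gives $a=0$, and then $Yn\in H$ gives $c=0$. The symmetric argument gives $(1-Y)n=0$. □

Thus the hypothesis of the earlier Theorem 7 fails whenever only the regression, or only the treatment mechanism, is restricted in a way that reduces $T$.

### 5.2 Coefficients of a semiparametric logistic regression.

A smaller constant applies when the covariate law is unrestricted and $D\in L_Y$. This covers the non-intercept coefficients of a parametric or semiparametric logistic regression. Their efficient scores lie in $T_Y$ and are orthogonal to the intercept scores, so they lie in $H$.

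**Corollary 2.** *Let the model be factorized with free intercepts, with $T_X=L_X$ and $D\in L_Y$. If cases are oversampled, then*
$$V^w\le\Big\{1+\frac{R^2}{4J(J+R)}\Big\}V.$$

**Proof.** We may assume $D\ne0$. Here $\varphi\in L_Y$ and $\langle\varphi,D\rangle=\|D\|^2$. By (9) and the Cauchy–Schwarz inequality, $\|D\|^4\le\|\varphi\|_w^2\,E^*(D^2/\beta)$. Hence
$$\frac{\|D\|_w^2}{\|\varphi\|_w^2}\le\frac{E^*(\beta D^2)\,E^*(D^2/\beta)}{\|D\|^4}.$$
Put $\Lambda=1+R/J$. Since $1\le\beta\le\Lambda$, we have $\beta+\Lambda/\beta\le1+\Lambda$. The arithmetic-geometric mean inequality now bounds the right side by Kantorovich's constant $(1+\Lambda)^2/(4\Lambda)$. Apply (3). □

### 5.3 Case-control studies nested in a randomized trial.

Case-only analyses are known to be highly efficient in trials with rare outcomes (Vittinghoff and Bauer, 2006; Dai et al., 2016). The following bound quantifies this at a fixed incidence and with no regression model.

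**Theorem 5 (Case-only gradients).** *Consider design I and a factorized model with $T_Y=L_Y$. Suppose that $\Omega=\operatorname{ess\,sup}Q/(1-Q)$ is finite. Every case-control gradient that depends only on $X_1$ has variance at most*
$$\Big(1+\frac{Jq_0\Omega}{1-q_0}\Big)V.$$

**Proof.** Such a gradient equals $\mathcal Wf$ for some $f\in H$ with $f=Yf$. By (2), $\Pi f=D$. So $f-\varphi\in N=N_1$.

For $n=\bar a$ and $\mu=E^*(a\mid Y=0)$,
$$E^*Yn^2\le E^*Q(a-\mu)^2\le\Omega\,E^*(1-Q)(a-\mu)^2=\Omega\,E^*(1-Y)n^2.$$
By continuity, $E^*Yn^2\le\Omega(\Omega+\kappa)^{-1}\|n\|_w^2$ for all $n\in N$. Consequently,
$$\langle f,n\rangle_w^2\le\frac{\Omega}{\Omega+\kappa}\|f\|_w^2\|n\|_w^2.$$
It follows that $\|f-n\|_w^2\ge\kappa(\Omega+\kappa)^{-1}\|f\|_w^2$. Take $n=f-\varphi$. □

Now suppose that the only restriction besides the incidence is a known treatment mechanism $g$, bounded away from zero and one. Section 8.3 of van der Laan (2008) estimates the causal relative risk by
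$$\frac{\sum_iA_{1i}/g(1\mid W_{1i})}{\sum_i(1-A_{1i})/g(0\mid W_{1i})}.$$
This estimator is a smooth function of sample means of bounded variables, so its influence curve is a gradient. It uses neither $q_0$ nor the controls. By Theorem 5, for fixed $J$ and $R$, using both can reduce the variance only by a factor $1+O(q_0^2)$.

The weighted canonical gradient can be much less precise. Take $g=1/2$ and $Q=q_0\lambda(W)$, where $\lambda$ is a fixed bounded positive function with mean one. The relative risk then has $D^*=2(2A-1)(Y-Q)/q_0$. By (9),
$$V^w=\frac4{q_0}E^*\{Q(1-Q)\beta\}\longrightarrow4\Big(1+\frac{E^*\lambda^2}{J}\Big)\qquad\text{as }q_0\to0.$$
The case-only influence curve is $2(2A_1-1)$, with variance $4$. The limiting ratio is at least $1+1/J$. It approaches $1+R/J$ when $\lambda$ takes the value $R$ and a value near zero.

So the bound of Theorem 2(c) is sharp even for the marginal relative risk. The abstract and Section 8.6 of van der Laan (2008) suggest that knowing $q_0$ brings a substantial gain in precision in trials. For the relative risk with an unrestricted regression, bounded $J$ and $R$, and a rare outcome, it does not.

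## 6 Summary, discussion and extensions.

Separate models for cases and controls make weighting fully efficient. Separate models for the covariates and the outcome generally do not. Under Definition 1 and oversampling they guarantee efficiency $J/(J+R)$, and Theorem 4 closes the remaining gap geometrically.

Like the theorems they extend, these results concern gradients and efficiency bounds. They apply to an estimator once it is shown to have the stated influence curve, which requires model-specific conditions on nuisance estimation. The bound is weak if a small subgroup has very high risk. Theorem 2(b) shows that this is unavoidable for a bound covering all factorized models and parameters. We have not treated dependent controls, and in design II the bound does not cover covariate models that violate (4).

**Additional outcomes on the cases.** Suppose that each case also has a mark, such as a disease subtype or a time of onset. Let $T_Y\subset L_Y$ describe a joint model for $Y$ and the mark given $X$. If the model is factorized with free intercepts and cases are oversampled, the efficiency is still at least $J/(J+R)$.

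Only the second term of (8) changes. We now have $n_2=h(X)(Y-Q)+b'$, where $b'=Yb'$ and $E^*(b'\mid X,Y)=0$. The new part contributes $(1+\theta^{-2})\|b'\|^2$. For $\Lambda=1+R/J$ and $\theta=\Lambda^{-1/2}$, this is at most $2\sqrt\Lambda\,\theta^{-1}\|b'\|^2$. So (7) still holds, and the proof of Theorem 2(a) applies with this pair.

**General stratified sampling.** Partition the sample space into finitely many strata with known positive probabilities $q_j$, and draw $n_j\ge1$ independent observations from stratum $j$. Let $w=q_j/n_j$ on that stratum, and let $H$ consist of the functions with mean zero on each stratum. Let $Lf$ be the sum of $f$ over all draws.

Then $\mathcal Wf=L(wf)$ and $E(\mathcal Wf\cdot Lf')=\langle f,f'\rangle$ on $H$. The proof of Theorem 1(a) and (b) applies with $B=\{0\}$. Weighting is therefore efficient for all parameters exactly when $wT\subset T$. This holds when the strata are modelled separately, which confirms the conjecture in Section 9 of van der Laan (2008).

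## Appendix: Product models with known incidence are factorized.

Let the law of $M$ be unrestricted. Let the law of $X$ given $M$ range over a model $\mathcal G$ and, independently, let $Q$ range over a model $\mathcal Q$. Suppose that $\mathcal Q$ is closed under adding bounded functions of $M$ to the logit.

Use the submodels along which the two log densities and the logit change by $\epsilon e+O(\epsilon^2)$, $\epsilon a+O(\epsilon^2)$ and $\epsilon h+O(\epsilon^2)$, with bounded $e,a,h$ and uniform remainders. Let $T_X$ and $T_Y$ be the closed spans of the resulting scores $a$ and $h(Y-Q)$. Put $U=T_X\oplus T_Y$.

**Result 1.** *Suppose that $0<Q<1$ and that $v(M)=E^*\{Q(1-Q)\mid M\}$ is bounded away from zero. Once $q_0$ and $q(\cdot)$ are fixed, the tangent space is $B\oplus(U\cap H)$, and (5) holds. Hence the model is factorized with free intercepts whenever (4) holds, and always in design I.*

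**Proof.** Condition (5) follows by shifting the logit by $\epsilon c(M)$. Every score of the constrained model lies both in $L_0^2(M)\oplus U$ and in $B\oplus H$. It therefore lies in $B\oplus(U\cap H)$.

Conversely, take a submodel of $\mathcal G\times\mathcal Q$ with score $s$, and keep the law of $M$ fixed. Along it, the conditional incidence is $q(M)+\epsilon E^*(Ys\mid M)+O(\epsilon^2)$. Its derivative with respect to a shift of the logit is $v(M)$ at the origin, and is bounded below nearby. The unique shift that restores $q(M)$ is thus $-\epsilon E^*(Ys\mid M)/v(M)+O(\epsilon^2)$, uniformly in $M$. The shifted submodel has the known incidence, and its score is
$$Ss=s-(Y-Q)\frac{E^*(Ys\mid M)}{v(M)}.$$
The map $S$ is bounded and linear, sends $U$ into $U\cap H$, and is the identity on $U\cap H$. These scores therefore span a dense subspace of $U\cap H$.

Finally, the submodels $(1+\epsilon e(M))dP^*$ with bounded $e\in B$ generate a dense subspace of $B$. □
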